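# Separation and duality results for projectively convex subsets of locally convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality relations between cost, revenue and distance functions are usually derived for convex technologies. We study them for the projectively convex (P-convex) subsets of a finite product of locally convex spaces, a class due to Hackman and Passy which allows increasing returns. We extend Eidelheit's separation theorem to any finite number of open P-convex sets, half-spaces being replaced by orthants with common normals. This yields a second welfare theorem in which agents optimize globally under one budget per factor. For open sets having free disposal with respect to cones with nonempty interior, we prove a Fenchel type formula for sums, show that P-convexity is necessary for it, and describe all the resulting indirect functions. For two such P-convex sets and two factors, the dual problem is a mountain pass problem which has a solution and no gap.

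*Keywords:* separation theorem, projective convexity, shortage function, indirect function, second welfare theorem.

## 1 Introduction

Throughout the paper $X_1,\dots,X_n$ are nontrivial separated real locally convex spaces and $X:=X_1\times\dots\times X_n$. Each dual $X_i^*$ carries its weak-star topology. One may think of the factors as groups of goods, the main case being $n=2$, with inputs and outputs. The inequalities $\le$ and $<$ in $\mathbb R^n$ are meant coordinatewise, and $\mathbf 1:=(1,\dots,1)$. For $x\in X$, $w\in X_1^*\times\dots\times X_n^*$ and $\lambda,c\in\mathbb R^n$ we put

$$\lambda x:=(\lambda_ix_i)_{i},\qquad w\bullet x:=(\langle x_i,w_i\rangle)_{i}\in\mathbb R^n,\qquad Q(w,c):=\{x\in X\mid w\bullet x\le c\}.$$

When every $w_i$ is nonzero we call $Q(w,c)$ an *orthant*. It is a product of closed half-spaces $[w_i\le c_i]$, and consists of the plans which respect $n$ separate budgets. A *box* is a product of nonempty convex sets $C_i\subset X_i$. A *rectangle* is a box of the form $R(x,y):=\prod_i[x_i,y_i]$. The projection onto $X_i$ is denoted by $\Pr_i$.

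For a subset $E$ of a locally convex space and a vector $k\neq0$ we use, as in [22], the functions

$$\sigma_E(x^*):=\sup_{x\in E}\langle x,x^*\rangle,\qquad \varsigma_E(x^*):=\inf_{x\in E}\langle x,x^*\rangle,\qquad \psi_{E,k}(x):=\sup\{t\in\mathbb R\mid x-tk\in E\}.$$

If $E$ is closed and convex and $-k$ is not in its asymptotic cone, then by [22, Prop. 11]

$$\psi_{E,k}(x)=\inf\{\langle x,x^*\rangle-\varsigma_E(x^*)\mid\langle k,x^*\rangle=1\}\quad\text{for all }x.\tag{1}$$

Zălinescu [22] sought minimal hypotheses for the duality relations of production analysis. His results on indirect functions, in which inputs and outputs are valued separately, still assume a convex technology. We ask how much of convex duality survives without this assumption when each group of goods has its own budget.

The relevant sets are the P-convex sets of Hackman and Passy [14]. In finite dimensions it is known that a point can be separated from such a set by an orthant, and that this leads to a duality with indirect functions having several budgets [12, 14]. Much of convex duality, however, concerns several sets. There the usual argument, which separates a point from a sum, is not available, because a sum of P-convex sets need not be P-convex (Example 1).

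We show that the conclusions hold nevertheless. Theorem 1 separates any finite number of open P-convex sets by orthants with the same normals. The other three theorems concern open sets with free disposal with respect to cones with nonempty interior. Theorem 2 expresses the function $\psi$ of a sum through the indirect functions of its terms, and shows that P-convexity is the exact hypothesis for this. Theorem 3 gives an attained dual problem for two sets and two factors. Theorem 4 shows that the class is self-dual. To our knowledge Theorems 1 and 2 for two or more sets, Theorem 3, and the description of the range in Theorem 4 are new. Other related work is indicated where it is relevant.

## 2 Projectively convex sets

A set $A\subset X$ is *P-convex* if any two points $x,y\in A$ are joined by a path in $A\cap R(x,y)$. Equivalently, there is a continuous $\lambda:[0,1]\to[0,1]^n$ with $\lambda(0)=0$, $\lambda(1)=\mathbf 1$ and $x+\lambda(t)(y-x)\in A$ for all $t$.

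Convex sets are P-convex, and for $n=1$ there are no others. If $f_i:X_i\to\mathbb R$ are quasiconcave and $h$ is nondecreasing, then $\{x\mid h(f_1(x_1),\dots,f_n(x_n))\ge0\}$ is P-convex: move first the components with $f_i(y_i)\ge f_i(x_i)$, and then the others. So P-convexity permits arbitrary returns to scale. When every $X_i$ is a line, the notion is closely related to the semi-monotone sets of [4] and to the $\ell_1$-convex sets attached to Lawrence's lopsided sets [3, 17].

**Lemma 1** *(a) If $A$ is P-convex and $C$ is a box, then $-A$, $A\cap C$, $A+C$, $\operatorname{cl}A$ and the slices $A_u:=\{x'\mid(x',u)\in A\}$, $u\in X_n$, are P-convex. Moreover, every $\Pr_i(A)$ is convex.*

*(b) A closed set $T\subset X$ is P-convex if, for all distinct $x,y\in T$, the set $T\cap R(x,y)$ contains a third point.*

PROOF. (b) Identify $R(x,y)$ with a cube carrying the $\ell_1$-distance. The points of $R(u,v)$ are those lying metrically between $u$ and $v$. Thus any two distinct points of the compact metric space $T\cap R(x,y)$ have a third point between them. By Menger's theorem [5], any two points of such a space are joined by a geodesic.

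(a) For $A+C$ use the same path $\lambda$ in $A$ and in $C$. The set $\Pr_i(A)$ is convex because $\lambda_i$ takes every value in $[0,1]$. Let $x,y\in\operatorname{cl}A$ with $x_i\ne y_i$, and let $x^\nu\to x$, $y^\nu\to y$ be nets in $A$. Choose $\lambda^\nu\in[0,1]^n$ with $\lambda_i^\nu=1/2$ and $x^\nu+\lambda^\nu(y^\nu-x^\nu)\in A$. A cluster point of $(\lambda^\nu)$ gives the third point required in (b). The other assertions are immediate. ■

Given closed half-spaces $H_j\subset X_j$ for $j<i$ and points $x_j\in X_j$ for $j>i$, we call

$$E:=\{u\in X_i\mid A\text{ meets }H_1\times\dots\times H_{i-1}\times\{u\}\times\{x_{i+1}\}\times\dots\times\{x_n\}\}$$

a *section of order $i$* of $A$. The next result is preparatory. The implication (a) ⇒ (b) is essentially the separation property of [14], and the induction over fibers resembles [4, Thm. 1.3].

**Proposition 1** *For an open set $A\subset X$ the following are equivalent:*

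*(a) $A$ is P-convex;*

*(b) every rectangle disjoint from $A$ lies in an orthant disjoint from $A$;*

*(c) all sections of $A$, of all orders, are convex.*

*In this case (b) also holds for every box which is contained in some orthant.*

PROOF. (a) ⇒ (b) Let the box $C$ miss $A$ and lie in some orthant; every rectangle lies in one. The set $E:=\Pr_1(A\cap(X_1\times C_2\times\dots\times C_n))$ is open, convex and disjoint from $C_1$. Hence some closed half-space $H_1\supset C_1$ misses $E$. This follows from Eidelheit's theorem if $E\neq\emptyset$, and from the assumption on $C$ otherwise. Replace $C_1$ by $H_1$ and treat the other factors in turn.

(b) ⇒ (c) Let $E$ be a section of order $i$, and let $x',x''\in A$ be points witnessing that $x_i',x_i''\in E$. Suppose that $u\in[x'_i,x''_i]\setminus E$. Replacing the $i$-th factor of $R(x',x'')$ by $\{u\}$ gives a rectangle which misses $A$. A half-space containing $u$ contains $x_i'$ or $x_i''$. So every orthant containing this rectangle contains $x'$ or $x''$, contrary to (b).

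(c) ⇒ (a) We use induction on $n$, the case $n=1$ being clear. The slices $A_u$ are open and satisfy (c), so they are P-convex. Let $x,y\in A$ and write $R(x,y)=R'\times[x_n,y_n]$.

Suppose that $A_u\cap R'=\emptyset$ for some $u\in[x_n,y_n]$. By (a) ⇒ (b), $A_u$ misses an orthant containing $R'$. The corresponding section of order $n$ contains $x_n$ and $y_n$ but not $u$, which is impossible.

Therefore $A\cap R(x,y)$ projects onto $[x_n,y_n]$. The projection is an open map with connected fibers, so $A\cap R(x,y)$ is connected. Being relatively open in a cube, it is path-connected. ■

The following lemma iterates Browder's selection argument [8].

**Lemma 2** *Let $F$ be a compact Hausdorff space and let $G\subset F\times X$ be open. Assume that every $G(p):=\{x\mid(p,x)\in G\}$ is nonempty and P-convex. Then there is a continuous $a:F\to X$, with values in a finite dimensional subspace, such that $a(p)\in G(p)$ for all $p$.*

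PROOF. Finitely many of the open sets $\{p\mid x\in G(p)\}$, say those for $x=x^1,\dots,x^m$, cover $F$. Take a subordinate partition of unity $(\phi_l)$ and put $a_n(p):=\sum_l\phi_l(p)x^l_n$. Then $a_n(p)$ belongs to the convex set $\Pr_n(G(p))$. If $n>1$, the set $\{(p,x')\mid(x',a_n(p))\in G(p)\}$ satisfies the hypotheses with $n-1$ factors, and we conclude by induction. ■

## 3 A separation theorem

No order structure is used in this section. Let $\Delta:=\{\theta\in\mathbb R^N_+\mid\sum_j\theta_j=1\}$.

**Theorem 1** *Let $A_1,\dots,A_N\subset X$ be open P-convex sets, let $x^j\in\operatorname{cl}A_j$, and let $z\notin A_1+\dots+A_N$. For $\theta\in\Delta$ put*

$$z^j(\theta):=x^j+\theta_j\Big(z-\sum_{l=1}^Nx^l\Big).$$

*Then there exist $\theta\in\Delta$ and $w_i\in X_i^*\setminus\{0\}$, $1\le i\le n$, such that*

$$A_j\cap Q\big(w,\;w\bullet z^j(\theta)\big)=\emptyset\qquad\text{for all }j=1,\dots,N.$$

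*In particular, if $z=\sum_jx^j$, then $A_j\cap Q(w,w\bullet x^j)=\emptyset$ for all $j$.*

PROOF. *Step 1.* Assume that every $X_i$ is a Euclidean space and that $x^j\in A_j$ for all $j$. Suppose that the conclusion fails. Let $B_i$ be the closed unit ball of $X_i$ and let $P:=\Delta\times B_1\times\dots\times B_n$. For $p=(\theta,w)\in P$ put

$$G_j(p):=\{x\in A_j\mid\langle x_i-z_i^j(\theta),w_i\rangle<0\text{ for every }i\text{ with }|w_i|=1\}.$$

These sets are P-convex, and the graph of $G_j$ is open in $P\times X$. Hence $U_j:=\{p\mid G_j(p)\ne\emptyset\}$ is open. We need two facts.

First, the sets $U_j$ cover $P$. Given $(\theta,w)$, replace each $w_i$ with $|w_i|<1$ by any unit vector, obtaining $w'$. Since the conclusion fails, some $A_j$ meets $Q(w',w'\bullet z^j(\theta))$. Being open, it meets the interior of this orthant, and so $(\theta,w)\in U_j$.

Second, $(\theta,w)\in U_j$ whenever $\theta_j=0$. Indeed, then $z^j(\theta)=x^j\in A_j$, and $x^j-\varepsilon w\in G_j(\theta,w)$ for small $\varepsilon>0$.

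Normalizing the functions $\min\{1,\operatorname{dist}(\cdot,P\setminus U_j)\}$ gives a continuous $\phi:P\to\Delta$ with $[\phi_j>0]=U_j$. The compact set $F:=\{(\theta,w)\mid\phi(\theta,w)=\theta\}$ lies in every $U_j$: use the choice of $\phi$ if $\theta_j>0$, and the second fact if $\theta_j=0$. Lemma 2 gives continuous selections $a^j$ of $G_j$ on $F$. On $F$ put

$$u:=\sum_ja^j-z=\sum_j\big(a^j-z^j(\theta)\big).$$

Then $\langle u_i,w_i\rangle<0$ whenever $|w_i|=1$. Extend $u$ continuously to $P$, and let $\Pi_i$ be the metric projection onto $B_i$. By Brouwer's theorem the map

$$p=(\theta,w)\longmapsto\big(\phi(p),\ (\Pi_i(w_i+u_i(p)))_i\big)$$

has a fixed point $p$, and $p\in F$. If $|w_i|=1$, then $u_i(p)$ is a nonnegative multiple of $w_i$, which is impossible. Hence $|w_i|<1$ and $u_i(p)=0$ for every $i$. Thus $z=\sum_ja^j(p)\in\sum_jA_j$, a contradiction.

*Step 2.* In the general case consider the directed set of pairs $\nu=(S,V)$, where $S\subset X$ is finite and $V$ is a neighborhood of $0$. Choose $x^{j,\nu}\in A_j\cap(x^j+V)$. Choose nontrivial finite dimensional subspaces $E_i^\nu\subset X_i$ whose product $E^\nu$ contains $S$, $z$ and the points $x^{j,\nu}$. Step 1, applied to the sets $A_j\cap E^\nu$, gives $\theta^\nu\in\Delta$, the corresponding points $z^{j,\nu}$, and linear functionals $w_i^\nu$ on $E_i^\nu$.

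Let $\mathcal U$ be an ultrafilter containing the tails of the directed set, and put $\theta:=\lim_{\mathcal U}\theta^\nu$. Then $z^{j,\nu}\to z^j(\theta)$ along $\mathcal U$. Define

$$C_i:=\{u\in X_i\mid u\in E_i^\nu\text{ and }\langle u,w_i^\nu\rangle\le0\text{ for }\mathcal U\text{-almost all }\nu\}.$$

This is a convex cone, and $C_i\cup(-C_i)=X_i$.

If $u\in\prod_iC_i$ and $z^j(\theta)+u\in A_j$, then $z^{j,\nu}+u\in A_j\cap E^\nu$ and $w^\nu\bullet u\le0$ for $\mathcal U$-almost all $\nu$. This contradicts the choice of $\theta^\nu$ and $w^\nu$. As $A_j$ is open, it follows that $A_j$ misses $z^j(\theta)+\prod_i\operatorname{cl}C_i$.

It remains to find $w_i\in X_i^*\setminus\{0\}$ with $[w_i\le0]\subset\operatorname{cl}C_i$. If $C_i$ is dense, any nonzero $w_i$ will do. Otherwise take a nonzero continuous $w_i$ which is nonpositive on $C_i$. Then $\langle u,w_i\rangle<0$ implies $-u\notin C_i$, hence $u\in C_i$, and the inclusion follows. ■

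Taking $A_1:=A$, $A_2:=-B$ and $z:=0$ we get the following statement, which for $n=1$ is Eidelheit's theorem for two open convex sets.

**Corollary 1** *Let $A,B\subset X$ be disjoint open P-convex sets, $a\in\operatorname{cl}A$ and $b\in\operatorname{cl}B$. Then there are $u\in[a,b]$ and an orthant $Q=Q(w,0)$ such that $A\cap(u+Q)=\emptyset$ and $B\cap(u-Q)=\emptyset$.*

## 4 Duality relations involving $\psi_A$ and $\Psi_A$

In this section and the next, $K_i\ne X_i$ is a closed convex cone and $k_i\in\operatorname{int}K_i$. We put $K:=\prod_iK_i$, $k:=(k_i)_i$ and

$$W_i:=\{v\in X_i^*\mid v\ge0\text{ on }K_i,\ \langle k_i,v\rangle=1\},\qquad W:=W_1\times\dots\times W_n.$$

The set $W_i$ is nonempty, convex, closed and equicontinuous. So it is compact, and the pairing is continuous on $X_i\times W_i$. Moreover, $u\in K_i$ if and only if $\langle u,v\rangle\ge0$ for all $v\in W_i$.

For open sets with $A+K\subset A$, Proposition 1 remains true when only the half-spaces $[w_i\le c_i]$ with $w_i\in W_i$ are admitted. Indeed, in the proof of (a) ⇒ (b) we have $E+K_1\subset E$. So a functional bounded below on $E\ne\emptyset$ is a nonnegative multiple of an element of $W_1$. From now on orthants and sections are understood in this sense.

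Let $\mathcal F$ be the family of open sets $A$ with $\emptyset\ne A\ne X$ and $A+K\subset A$. For $A\in\mathcal F$ the function $\psi_A:=\psi_{A,k}$ is finite and nonnegative on $\operatorname{cl}A$, and $\psi_A(x)>t$ if and only if $x-tk\in A$. The *indirect function* of $A$ is

$$\Psi_A:W\times\mathbb R^n\to\,]-\infty,\infty],\qquad\Psi_A(w,c):=\sup\{\psi_A(x)\mid w\bullet x\le c\}.$$

Because $A$ is open, for $t\in\mathbb R$ we have

$$\Psi_A(w,c)>t\iff A\cap Q(w,c-t\mathbf 1)\ne\emptyset\iff\exists a\in A:\ w\bullet a<c-t\mathbf 1.\tag{2}$$

In particular $\Psi_A$ is lower semicontinuous. For $n=1$ it equals $c-\varsigma_A(w)$.

The proof of the next result uses the price player familiar from existence proofs for equilibria; compare [10].

**Proposition 2** *Let $A_1,\dots,A_N\in\mathcal F$ be P-convex, $z\in X$ and $t:=\psi_{A_1+\dots+A_N,k}(z)$. Let $\Theta$ be a nonempty compact interval. Let $\rho:W\times\Theta\to\Theta$ and $\gamma^j:W\times\Theta\to\mathbb R^n$ be continuous, with $\sum_j\gamma^j(w,s)=w\bullet z$. Then there is $(w,s)\in W\times\Theta$ such that*

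$$\rho(w,s)=s\qquad\text{and}\qquad\sum_j\Psi_{A_j}(w,\gamma^j(w,s))\le t.$$

PROOF. The set $F:=\{(w,s)\mid\rho(w,s)=s\}$ is compact and nonempty, so we may assume that $t$ is finite. Suppose that the sum exceeds $t$ everywhere on $F$.

At each $p=(w,s)\in F$ there are real numbers $t_j<\Psi_{A_j}(w,\gamma^j(p))$ with $\sum_jt_j=t$. By lower semicontinuity the same numbers serve near $p$. A partition of unity therefore gives continuous functions $t_j$ on $F$ with these properties. By (2) the sets

$$G_j(p):=\{a\in A_j\mid w\bullet a<\gamma^j(p)-t_j(p)\mathbf 1\}$$

are nonempty. They are P-convex and have an open graph, so Lemma 2 provides continuous selections $a^j$. The map $u:=z-tk-\sum_ja^j$ satisfies $w\bullet u(p)>0$ on $F$. Its values lie in a finite dimensional subspace, so it extends continuously to $W\times\Theta$.

The multifunction

$$p\longmapsto\prod_i\operatorname*{argmin}_{v\in W_i}\langle u_i(p),v\rangle\times\{\rho(p)\}$$

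on the compact convex set $W\times\Theta$ has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [1] it has a fixed point $p=(w,s)$. Then $p\in F$, and $\langle u_i(p),v\rangle\ge\langle u_i(p),w_i\rangle>0$ for all $v\in W_i$. Hence $u(p)\in K$, and so $z-tk\in\sum_jA_j$. As this set is open, we get $\psi_{A_1+\dots+A_N,k}(z)>t$, a contradiction. ■

Let $\Gamma(z)$ be the set of families of continuous maps $\gamma^1,\dots,\gamma^N:W\to\mathbb R^n$ with $\sum_j\gamma^j(w)=w\bullet z$. These are the rules for dividing the value of $z$, group by group, among $N$ agents.

**Theorem 2** *For $A\in\mathcal F$ the following are equivalent:*

*(a) $A$ is P-convex;*

*(b) for every $i$, each section $E$ of order $i$ of $A$ satisfies (1) with $k_i$ in place of $k$;*

*(c) for $A_1:=A$, every $N\ge1$, all P-convex $A_2,\dots,A_N\in\mathcal F$ and every $z\in X$,*

$$\psi_{A_1+\dots+A_N,k}(z)=\sup_{\gamma\in\Gamma(z)}\ \min_{w\in W}\ \sum_{j=1}^N\Psi_{A_j}(w,\gamma^j(w));\tag{3}$$

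*(d) relation (3) holds for $N=2$, $A_1:=A$, $z=0$ and every convex $A_2\in\mathcal F$.*

PROOF. (a) ⇔ (b) A section $E$ is open and $E+K_i\subset E$. Relation (1) is trivial if $E=\emptyset$ or $E=X_i$. Otherwise $\psi_{E,k_i}$ is finite, and $E$ and $\operatorname{cl}E$ have the same functions $\psi$ and $\varsigma$. So (1) holds if $E$ is convex. Conversely, (1) makes $\psi_{E,k_i}$ concave, and then $E=[\psi_{E,k_i}>0]$ is convex. Now apply Proposition 1.

(a) ⇒ (c) The minimum is attained because $W$ is compact. Proposition 2, with $\Theta$ a single point, gives the inequality $\ge$ in (3). Conversely, let $t<\psi_{A_1+\dots+A_N,k}(z)$. Then $z=\sum_ja^j+tk$ with $a^j\in A_j$. Take $\gamma^1(w):=w\bullet(a^1+tk)$ and $\gamma^j(w):=w\bullet a^j$ for $j>1$. For every $w$ the sum in (3) is at least $t+\sum_j\psi_{A_j}(a^j)>t$.

(c) ⇒ (d) is obvious.

(d) ⇒ (a) Let the rectangle $R=\prod_iR_i$ miss $A$. The set $B:=-R+\operatorname{int}K$ is a convex member of $\mathcal F$, and $0\notin A+B$. Hence $\psi_{A+B,k}(0)\le0$. Take $\gamma^1(w):=(\sigma_{R_i}(w_i))_i$ and $\gamma^2:=-\gamma^1$; these maps are continuous.

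For each $w$ we have $\gamma^1(w)=w\bullet x$ for some $x\in R$. Since $-x\in\operatorname{cl}B$, we get $\Psi_B(w,\gamma^2(w))\ge0$. So (3) yields $w$ with $\Psi_A(w,\gamma^1(w))\le0$. By (2) the orthant $Q(w,\gamma^1(w))$, which contains $R$, misses $A$. Proposition 1 shows that $A$ is P-convex. ■

For $n=1$ the sum in (3) does not depend on $\gamma$. One obtains the classical expression $\min_w\{\langle z,w\rangle-\sum_j\varsigma_{A_j}(w)\}$.

Condition (b) passes to prices in one fixed order, whereas (a) is symmetric in the factors. So if the successive duality relations hold in one order, they hold in every order.

For two sets and two factors there is a dual minimization problem. The way a connected set is obtained from fixed points goes back to Browder [7]. Let $\mathcal C$ be the family of compact connected subsets of $W\times\overline{\mathbb R}$ which meet both $W\times\{-\infty\}$ and $W\times\{\infty\}$.

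**Theorem 3** *Let $n=2$, let $A,B\in\mathcal F$ be P-convex, and let $z\in X$. For $(w,s)\in W\times\mathbb R$ put*

$$h(w,s):=\Psi_A\big(w,(s,0)\big)+\Psi_B\big(w,\ w\bullet z-(s,0)\big).$$

*Then*

$$\psi_{A+B,k}(z)=\min_{C\in\mathcal C}\ \sup\{h(w,s)\mid(w,s)\in C,\ s\in\mathbb R\}.\tag{4}$$

PROOF. Let $C\in\mathcal C$ and $t<\psi_{A+B,k}(z)$. Write $z=a+b+tk$ with $a\in A$ and $b\in B$. The continuous function

$$(w,s)\mapsto s-\langle a_1,w_1\rangle+\langle a_2,w_2\rangle\in\overline{\mathbb R}$$

takes both infinite values on $C$. So it vanishes at some $(w,s)\in C$, where $s$ is necessarily finite. With $r:=\langle a_2,w_2\rangle$ we have

$$w\bullet(a-rk)=(s,0),\qquad w\bullet(b+(t+r)k)=w\bullet z-(s,0).$$

Hence $h(w,s)>-r+(t+r)=t$. Thus every supremum in (4) is at least $\psi_{A+B,k}(z)$.

Now let $t:=\psi_{A+B,k}(z)$; we may assume that it is finite. The set $M:=[h\le t]\cup(W\times\{-\infty,\infty\})$ is compact. It suffices to show that the component of $M$ containing $W\times\{-\infty\}$ meets $W\times\{\infty\}$.

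Suppose that it does not. In a compact Hausdorff space a component is the intersection of the open-and-closed sets containing it. So $M$ is the union of disjoint closed sets $M_-\supset W\times\{-\infty\}$ and $M_+\supset W\times\{\infty\}$. Take a continuous $g:W\times\overline{\mathbb R}\to[-1,1]$ equal to $\pm1$ on $M_\pm$. By compactness there is $r>0$ with $g(w,-r)<0<g(w,r)$ for all $w\in W$.

Let $\Theta:=[-r,r]$, and let $\rho(w,s)$ be the point of $\Theta$ nearest to $s-g(w,s)$. Then $\rho(w,s)=s$ implies $g(w,s)=0$. Proposition 2 gives such a point with $h(w,s)\le t$. This point belongs to $M$, where $g$ does not vanish, a contradiction. ■

In (4) the prices must in general vary along $C$.

**Example 1** Let $X_1:=\mathbb R^2$, $X_2:=\mathbb R$, $K:=\mathbb R^3_+$ and $k:=(1,1,1)$. Write the points of $X$ as $(\alpha,\beta;y)$, and put

$$A:=\{\alpha>0,\ y>1\}\cup\{\alpha>0,\ \beta>0,\ y>0\},\qquad B:=\{\beta>0,\ y>-1\}\cup\{\alpha>0,\ \beta>0,\ y>-2\}.$$

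Both sets are P-convex by Proposition 1(c), and $0\notin A+B$. Let $w=((p,q),1)\in W$. If $q>0$, take $a:=(0,-m;1)$ and $b:=(0,0;-2)$. If $p>0$, take $a:=(0,0;0)$ and $b:=(-m,0;-1)$. For large $m$ we get $a\in\operatorname{cl}A$, $b\in\operatorname{cl}B$ and $w\bullet(a+b)\le-\mathbf 1$.

So every orthant $Q(w,0)$ with $w\in W$ meets $A+B$, and $A+B$ is not P-convex. For $z=0$, the computation in the proof of Theorem 3 gives $\sup_sh(w,s)\ge1$ for each fixed $w$, although the common value in (4) is at most $0$.

## 5 Other duality results

We now determine which functions are indirect functions of P-convex sets. By (2), knowing $\Psi_A$ amounts to knowing

$$A^\diamond:=[\Psi_A\le0]=\{(w,c)\in W\times\mathbb R^n\mid A\cap Q(w,c)=\emptyset\}.$$

We regard $W\times\mathbb R^n$ as a subset of the product of the $n$ spaces $X_i^*\times\mathbb R$. Let $\mathcal D$ be the family of closed P-convex sets $D$ with $\emptyset\ne D\subsetneq W\times\mathbb R^n$ which satisfy the following conditions.

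(D1) If $(w,c)\in D$ and $c'\le c$, then $(w,c')\in D$.

(D2) If $(w,c)$ stays in $D$ when $c_i$ is changed arbitrarily, then it stays in $D$ when $(w_i,c_i)$ is changed arbitrarily in $W_i\times\mathbb R$.

**Theorem 4** *The map $A\mapsto A^\diamond$ is a bijection from the P-convex members of $\mathcal F$ onto $\mathcal D$. Its inverse is $D\mapsto X\setminus\bigcup_{(w,c)\in D}Q(w,c)$.*

PROOF. Let $A\in\mathcal F$ be P-convex. By Proposition 1, $X\setminus A$ is the union of the orthants indexed by $A^\diamond$. So $A^\diamond$ is a nonempty proper subset of $W\times\mathbb R^n$. It is closed and satisfies (D1) and (D2).

To see that it is P-convex, take $(w,c),(w',c')\in A^\diamond$ which differ in the $l$-th factor. Put

$$C_l:=[\,w_l+w_l'\le c_l+c_l'\,],\qquad C_i:=[w_i\le c_i]\cap[w_i'\le c_i']\quad(i\ne l).$$

The box $\prod_iC_i$ lies in $Q(w,c)\cup Q(w',c')$, and so it misses $A$. By Proposition 1 it lies in $Q(v,d)$ for some $(v,d)\in A^\diamond$. Farkas' lemma gives $\alpha_i,\beta_i\ge0$, with $\alpha_l=\beta_l$, such that

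$$v_i=\alpha_iw_i+\beta_iw_i',\qquad d_i\ge\alpha_ic_i+\beta_ic_i'.$$

Evaluation at $k_i$ shows that $\alpha_i+\beta_i=1$. By (D1) we may lower each $d_i$ to obtain equality. This gives a third point of $A^\diamond$ in the rectangle spanned by $(w,c)$ and $(w',c')$, and Lemma 1(b) applies.

Conversely, let $D\in\mathcal D$ and $A:=X\setminus\bigcup_DQ(w,c)$. By (D1), $x\notin A$ if and only if $(w,w\bullet x)\in D$ for some $w\in W$. As $W$ is compact, $A$ is open. Clearly $A+K\subset A$ and $A\ne X$.

*Claim.* Let the box $C$ miss $A$, and let each factor $C_i$ be a segment (possibly a point) or a half-space $[w_i\le c_i]$ with $w_i\in W_i$. Then $C\subset Q(w,c)$ for some $(w,c)\in D$.

Applied to orthants, the claim gives $A^\diamond=D$, and hence $A\ne\emptyset$. Applied to rectangles, it shows that $A$ is P-convex. So the claim completes the proof.

We argue by induction on the number of factors which are not points. If there is none, the claim is the definition of $A$. Let $C_l$ be such a factor. Let $E$ be the projection on $W_l\times\mathbb R$ of

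$$\{(w,c)\in D\mid\sigma_{C_i}(w_i)\le c_i\text{ for all }i\ne l\}.$$

By Lemma 1(a), $E$ is convex. By (D1) we get the same set $E$ if we require $\sigma_{C_i}(w_i)=c_i$ for $i\ne l$. This confines $(w_i,c_i)$ to a compact set, so $E$ is closed.

Suppose first that $d$ is unbounded above for $(v,d)\in E$. By the compactness just noted and (D1), the displayed set contains a point which stays in $D$ when $c_l$ is changed arbitrarily. By (D2), $E=W_l\times\mathbb R$, and the claim follows.

Otherwise the sets $E_u:=\{(v,d)\in E\mid\langle u,v\rangle\le d\}$, $u\in C_l$, are compact. They are nonempty by the induction hypothesis. Given a finite $S\subset C_l$, choose $r$ with $\langle u,v\rangle\ge-r$ on $S\times W_l$. Apply the minimax theorem [21] to the continuous biaffine function $d-\langle u,v\rangle$ on the compact convex sets $\operatorname{conv}S$ and $\{(v,d)\in E\mid d\ge-r\}$. It gives $\bigcap_{u\in S}E_u\neq\emptyset$. Hence all the sets $E_u$ have a common point, which proves the claim. ■

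For a single budget, indirect utility functions were characterized by Martínez-Legaz [18]. The self-duality in Theorem 4 has counterparts for $\mathbb C$-convex sets [2], convex-concave sets [15] and lopsided sets [17].

Say that $B\in\mathcal F$ is *without slack* if $\psi_B$ increases strictly whenever a positive multiple of $k_i$ is added to a single component $x_i$. For a convex $A\in\mathcal F$, the function $\psi_A$ is a locally uniform limit of functions $\psi_B$ with $B$ convex and without slack: take $\psi_B:=(1-\varepsilon)\psi_A+\frac\varepsilon n\sum_i\langle x_i,w_i\rangle$ with $w\in W$. One might hope to reduce the preceding theorems to this nondegenerate case in the same way. The approximation is not possible in general.

**Proposition 3** *Let $n=12$, $X_i:=\mathbb R^2$, $K_i:=\mathbb R^2_+$ and $k_i:=(1,1)$. There is a P-convex $A\in\mathcal F$ such that $\max_{[-1,1]^{24}}|\psi_A-\psi_B|\ge1/2$ for every P-convex $B\in\mathcal F$ without slack.*

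PROOF. We use Hall's example, in the form given in [9, Thms. 3.2 and 4.5]. It is a nonempty set $L\subset\{-1,1\}^{12}$ with two properties.

(i) For each $J\subset\{1,\dots,12\}$, let $L^J$ be the set of sign vectors indexed by the complement of $J$ all of whose extensions belong to $L$. Any two points of $L^J$ are joined within $L^J$ by a shortest path of the discrete cube.

(ii) Each point of $L$ belongs to at least two maximal subcubes contained in $L$.

Let $|L|$ be the union of the faces of $[-1,1]^{12}$ whose vertices all belong to $L$. This set is P-convex with respect to the twelve coordinates. Indeed, take $s,s'\in|L|$ and $J:=\{i\mid|s_i|<1,\ |s_i'|<1\}$. Move $s_i$ to $s_i'$ whenever $|s_i|<1$. Then move $s_i'$ to $s_i$ whenever $|s_i'|<1=|s_i|$. These moves stay in $|L|$. The resulting points agree on $J$ and determine two elements of $L^J$, which can be joined by (i).

Put $\iota(s):=((s_i,-s_i))_i$ and $A:=\iota(|L|)+\operatorname{int}K$. Then $A\in\mathcal F$ is P-convex and $\psi_A(\iota(s))=-\operatorname{dist}_\infty(s,|L|)$. For $\tau\in\{-1,1\}^{12}$ let $O_\tau:=\{s\in[-1,1]^{12}\mid\tau_is_i\ge0\ \forall i\}$. The maximum of $\psi_A\circ\iota$ on $O_\tau$ is $0$ if $\tau\in L$. It is at most $-1$ otherwise, since then each $s'\in|L|$ has a coordinate $s'_i=-\tau_i$.

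Suppose that $B$ violates the conclusion. Put $\xi(s):=\iota(s)-\varepsilon(s_i^2k_i)_i$, $g:=\psi_B\circ\xi$ and $m(\tau):=\max_{O_\tau}g$. For small $\varepsilon>0$ we have $m(\tau)>-1/2$ exactly when $\tau\in L$. Choose $\tau\in L$ with $m(\tau)$ least, a maximizer $s\in O_\tau$ of $g$, and $J:=\{i\mid s_i=0\}$.

Every sign vector $\tilde\tau$ agreeing with $\tau$ outside $J$ belongs to $L$, because $s\in O_{\tilde\tau}$. By (ii), there is therefore $i\notin J$ such that changing the sign of $\tau_i$ gives some $\tau'\in L$. Take $s'\in O_{\tau'}$ with $g(s')\ge g(s)$; then $s_i'\ne s_i$.

The set $[\psi_B\ge g(s)]=\operatorname{cl}B+g(s)k$ is P-convex. So it contains a point $x=\xi(s)+\lambda(\xi(s')-\xi(s))$ with $\lambda\in[0,1]^{12}$ and with $\lambda_i\in\,]0,1[$ so small that $s'':=s+\lambda(s'-s)\in O_\tau$. Now

$$\xi(s'')=x+\varepsilon\big(\lambda_l(1-\lambda_l)(s_l-s_l')^2k_l\big)_l.$$

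As $B$ is without slack, $g(s'')>g(s)=m(\tau)$, a contradiction. ■

We do not know whether such an example exists for $n=2$.

## 6 Connections with results in the economics literature

Let $T\subset\mathbb R^p_+\times\mathbb R^q_+$ be a nonempty closed technology with freely disposable inputs and outputs (axioms (A1) and (A2) of [22]). Put $L(y):=\{x\mid(x,y)\in T\}$ and $P(x):=\{y\mid(x,y)\in T\}$, and assume that every $P(x)$ is bounded. For strictly positive $w$ and $v$ let

$$\overline P(w):=\bigcup\{P(x)\mid\langle x,w\rangle\le1\},\qquad\overline L(v):=\bigcup\{L(y)\mid\langle y,v\rangle\ge1\}.$$

These four sets are closed, and $P(x)$ and $\overline P(w)$ are compact. Fix nonzero directions $g_x\ge0$ and $g_y\ge0$.

The direct and indirect cost dualities of Färe and Primont [11] are relation (1) for $L(y)$ and $\overline L(v)$ with $k=g_x$. Their direct and indirect revenue dualities are relation (1) for $P(x)$ and $\overline P(w)$ with $k=-g_y$. All four are obtained in [22, Section 6] for convex $T$. The exact hypothesis is given by the next statement, which is close to the known comparison of natural and scalar quasiconvexity of multifunctions [16].

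**Corollary 2** *Under these assumptions the four families of relations hold if and only if $T$ is P-convex. Those for $L(y)$ and $\overline P(w)$ imply the other two.*

PROOF. If $T$ is P-convex, the four sets are convex by Lemma 1(a), and (1) applies.

Conversely, let (1) hold for all $L(y)$ and $\overline P(w)$. By [22, Prop. 1] each of these sets is the intersection of $[\psi\ge0]$ with the nonnegative orthant, and so it is convex. Take distinct points $(x,y),(x',y')\in T$. If $y=y'$, their midpoint belongs to $T$.

Otherwise let $y'':=(y+y')/2$, and suppose that $L(y'')$ misses $[x,x']$. Strict separation, followed by a small perturbation and a rescaling, gives a strictly positive $w$ which is at most $1$ on $[x,x']$ and greater than $1$ on $L(y'')$. Then $\overline P(w)$ contains $y$ and $y'$ but not $y''$, a contradiction. Now apply Lemma 1(b). ■

For a P-convex $T$, the set $A:=\{(x,-y)\mid(x,y)\in T\}+\operatorname{int}\mathbb R^{p+q}_+$ is a P-convex member of $\mathcal F$. The set $A^\diamond$ lists the prices, costs and revenues for which no plan has both a lower cost and a higher revenue. Thus Theorem 4 describes the possible data of this kind. Theorems 2 and 3 recover the function $\psi$ of an industry from the data of its firms, although the technology of the industry need not be P-convex.

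We end with welfare economics in the space $X$, with no order assumed. Consider finitely many consumers with bundles $x^j$ and strictly preferred sets $A_j$. Consider also finitely many firms with plans $y^l$ in production sets $Y_l$, and resources $\omega=\sum_jx^j-\sum_ly^l$. The allocation is *weakly Pareto optimal* if $\omega\notin\sum_jA_j-\sum_lY_l$.

**Corollary 3** *Assume that each $A_j$ is open and P-convex with $x^j\in\operatorname{cl}A_j$, and that each $\operatorname{int}Y_l$ is P-convex and dense in $Y_l$. If the allocation is weakly Pareto optimal, there are prices $w_i\in X_i^*\setminus\{0\}$, $1\le i\le n$, such that*

*(a) no $x\in A_j$ satisfies $w\bullet x\le w\bullet x^j$;*

*(b) no $y\in Y_l$ satisfies $w\bullet y>w\bullet y^l$.*

PROOF. Apply the last assertion of Theorem 1 to the sets $A_j$ and $-\operatorname{int}Y_l$, with $z:=\omega$. For (b), note that $\{y\mid w\bullet y>w\bullet y^l\}$ is open and misses $\operatorname{int}Y_l$. ■

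When the two groups are inputs and outputs, (b) says that no firm can both lower its cost and raise its revenue. As with the classical statement on quasi-equilibria, this says little about a firm which already attains the best possible value in one of the groups.

The second welfare theorems for nonconvex economies in [6, 13, 20] give first order conditions with respect to a single price system. Corollary 3 gives global optimality, at the cost of one budget per group. For $n=1$, the idea of reaching the second welfare theorem through a fixed point argument appears in Maskin and Roberts [19].
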